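# Tracing the Largest Error Backward: A Short Convergence Proof for the Asynchronous Decentralized Proximal Bundle Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Tian, and Wu proved that their decentralized proximal bundle method converges asynchronously with fixed step-sizes that do not depend on the delays. We give a short, self-contained proof of their full theorem, with the same step-size range and the same linear rate. The proof evaluates a one-step inequality at a cluster point of the local errors that has the largest norm. This cluster point passes from the output of an update to all of its inputs, hence to every node, and it identifies an optimal solution. No estimate of how fast information mixes in the network is needed. The argument covers partial and total asynchrony together. Under total asynchrony, it also replaces strong convexity by uniqueness of the optimal solution.

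**Index Terms.** Decentralized optimization, proximal bundle method, asynchronous iteration, maximum principle.

## I. Introduction

Decentralized optimization asks the nodes of a network to minimize the sum of their private costs while communicating only with their neighbors. Basic tools for this task are decentralized gradient descent [1] and its proximal version, Prox-DGD [2]. Nodes that do not wait for one another compute with outdated information, and many convergence guarantees then require step-sizes that shrink with the delay bound.

Wu, Liu, Magnússon, and Johansson [3] showed that Prox-DGD needs no such restriction. Zhu, Tian, and Wu [4] then introduced the Decentralized Proximal Bundle Method (DPBM), which replaces the linearization in Prox-DGD by a model built from past iterates. Their main result [4, Theorem 1] gives three guarantees with delay-independent step-sizes:

- convergence for convex costs under partial asynchrony;
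- a linear rate for strongly convex costs under partial asynchrony;
- convergence for strongly convex costs under total asynchrony.

Such models have since been used in the synchronous method EXTRA [5].

The first guarantee is the difficult one, because there is no contraction. For Prox-DGD, it is derived in [3] from the theory of partially asynchronous nonexpansive iterations [6, Section 7.2], [7]. That theory concerns one fixed continuous map, whereas the DPBM map changes with the history. The proof in [4], which is the only one we know for DPBM, first shows that the distances of all nodes to a solution have a common limit. It then examines a near-equality in the triangle inequality. The common limit could also be obtained from the theory of recurrent averaging inequalities [8], but this moves the work into a cited theorem.

We show that the common limit need not be established at all. It suffices to follow one subsequence, along which the error is asymptotically largest, backward through the updates. This has three benefits.

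1. All of [4, Theorem 1] follows from one inequality and one choice of a convergent subsequence. We use only elementary convex analysis and the Bolzano–Weierstrass theorem.
2. Convergence under total asynchrony is an intermediate step of the same proof, and it requires only a unique optimal solution.
3. Adaptive step-sizes require only a change of constants.

Several ingredients come from earlier work. Our one-step inequality follows the derivation of [4, Lemma 3] and retains terms discarded there. Bounding errors in a maximum norm over a time window and re-centering at a cluster point are classical [6], [7], and both are used in [4]. Forcing equality in a nonexpansive estimate along a subsequence is familiar from the study of paracontractions [9], [10]. Our backward step is a limiting form of the discrete strong maximum principle. The induction for the linear rate is standard; see, e.g., [11].

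### Paper Organization and Notation

Sections II and III recall the problem and the algorithm. Section IV states the results and compares the proofs, and Section V concludes. Complete proofs are in the Appendix.

We write $\mathbb N_0=\{0,1,\dots\}$ and use $\|\cdot\|$ for the Euclidean norm. A bold vector $\mathbf x\in\mathbb R^{nd}$ has blocks $x_1,\dots,x_n\in\mathbb R^d$, and every block of $\mathbf 1\otimes v$ equals $v$. A convex function $\phi$ is $\theta$-strongly convex, where $\theta>0$, if
$$\phi(y)\ge\phi(x)+\langle g,y-x\rangle+\tfrac\theta2\|y-x\|^2\qquad\text{for all }x,y\text{ and }g\in\partial\phi(x).$$

## II. Problem Formulation

The setting is that of [4]. Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph on $\mathcal V=\{1,\dots,n\}$. Node $i$ has neighbor set $\mathcal N_i$, and we put $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. Its cost is $\phi_i=f_i+h_i$. The underlying task is
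$$\operatorname*{minimize}_{\mathbf x\in\mathbb R^{nd}}\ \sum_{i\in\mathcal V}\phi_i(x_i)\quad\text{subject to}\quad x_1=\dots=x_n.\tag{1}$$

**Assumption 1.** Every $f_i:\mathbb R^d\to\mathbb R$ is convex and differentiable. Every $h_i:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed, and convex.

**Assumption 2.** $\mathcal G$ is a connected undirected graph.

Let $W=(w_{ij})$ be a symmetric stochastic matrix with $w_{ij}>0$ exactly when $j\in\bar{\mathcal N}_i$, and let $\alpha>0$. Like Prox-DGD, DPBM solves the penalized form of (1),
$$\operatorname*{minimize}_{\mathbf x\in\mathbb R^{nd}}\ \Phi(\mathbf x)=\sum_{i\in\mathcal V}\phi_i(x_i)+p(\mathbf x),\tag{2}$$
where
$$p(\mathbf x)=\frac1{2\alpha}\mathbf x^T\big((I_n-W)\otimes I_d\big)\mathbf x=\frac1{2\alpha}\sum_{\{i,j\}\in\mathcal E}w_{ij}\|x_i-x_j\|^2 .$$

**Assumption 3.** Problem (2) has an optimal solution.

## III. The Algorithm

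### A. Asynchronous DPBM

The initial point $\mathbf x^0$ is arbitrary. Node $i$ is active at the iterations in a set $\mathcal K_i\subseteq\mathbb N_0$. If $k\notin\mathcal K_i$, then $x_i^{k+1}=x_i^k$. If $k\in\mathcal K_i$, then
$$x_i^{k+1}=\operatorname*{arg\,min}_{x\in\mathbb R^d}\ m_i^k(x)+h_i(x)+\frac{\|x-x_i^k\|^2}{2\gamma_i^k}+\frac1\alpha\Big\langle\sum_{j\in\mathcal N_i}w_{ij}\big(x_i^k-x_j^{s_{ij}^k}\big),x\Big\rangle .\tag{3}$$
Here $\gamma_i^k>0$ is the step-size and $m_i^k$ is a model of $f_i$. The index $s_{ij}^k\in\{0,\dots,k\}$ identifies the version of $x_j$ that node $i$ holds, and $s_{ii}^k=k$.

### B. The Minorant

The model may depend on the history in any way, subject to the following condition.

**Assumption 4.** For each $i$ there is $\beta_i\ge0$ such that, for all $k\in\mathcal K_i$, the model $m_i^k$ is convex and
$$m_i^k(x)\le f_i(x)\le m_i^k(x)+\frac{\beta_i}2\|x-x_i^k\|^2\qquad\forall x\in\mathbb R^d.\tag{4}$$

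For example, if $\nabla f_i$ is $\beta_i$-Lipschitz, one can take the maximum of the tangent plane of $f_i$ at $x_i^k$ and any other affine minorants of $f_i$.

## IV. Convergence Analysis

As in [4], we use the two asynchrony models of [6]. The first is a special case of the second.

**Assumption 5 (partial asynchrony).** There are $B,D\in\mathbb N_0$ such that each $\mathcal K_i$ meets $\{k,\dots,k+B\}$ for every $k\in\mathbb N_0$, and $s_{ij}^k\ge k-D$ for all $i\in\mathcal V$, $j\in\mathcal N_i$, and $k\in\mathcal K_i$.

**Assumption 6 (total asynchrony).** Each $\mathcal K_i$ is infinite, and $s_{ij}^k\to\infty$ as $k\to\infty$ in $\mathcal K_i$, for every $j\in\mathcal N_i$.

### A. Fixed Step-Sizes

**Theorem 1.** *Let Assumptions 1–4 hold, and run (3) with $\gamma_i^k=\gamma_i>0$, where*
$$\gamma_i\Big(\beta_i+\frac{1-w_{ii}}\alpha\Big)<1\qquad\forall i\in\mathcal V.\tag{5}$$

1. *Under Assumption 5, $\mathbf x^k$ converges to an optimal solution $\mathbf x^\star$ of (2). If every $\phi_i$ is also $\theta_i$-strongly convex, then for all $i$ and $k$,*
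$$\|x_i^k-x_i^\star\|^2\le\rho^{\lfloor k/(B+D+1)\rfloor}\max_{j\in\mathcal V}\|x_j^0-x_j^\star\|^2,\qquad\rho=\frac1{1+\min_j\gamma_j\theta_j}.\tag{6}$$
2. *Under Assumption 6, if (2) has a unique optimal solution, then $\mathbf x^k$ converges to it. This applies in particular when every $\phi_i$ is strongly convex.*

*Proof.* Given in Appendix A. ∎

This is [4, Theorem 1] with a weaker hypothesis in part 2. The step-size interval printed there also contains $\gamma_i=0$, at which (3) is undefined.

**Remark 1 (comparison of proofs).** In the convex case, the proof in [4] establishes the following facts in turn.

- The largest error over all nodes in a time window has a limit.
- The window maximum at each node has the same limit. This uses a contradiction argument and an induction over growing sets of nodes, with explicit products of weights.
- The error norm at each node has that limit, by a second contradiction argument.
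- Successive differences vanish, and neighboring errors agree at cluster points. This uses a squeeze argument and a lemma imported from [3].

Total asynchrony is then treated separately by constructing epochs.

Our proof uses none of these intermediate results. Lemma 1 in the Appendix keeps the squared difference between the output error and *every* input error, whereas [4] keeps it only for the node's own input. At a cluster point of largest norm the inequality has no slack, so all these differences vanish at once. We therefore need only that the weights are positive, and never estimate their products.

**Remark 2 (uniqueness).** Under total asynchrony, [3] and [4] assume strong convexity at every node. Uniqueness is much weaker. By identity (8) below and connectivity, it holds as soon as one $\phi_i$ is strictly convex. It also holds for $\phi_i(x)=\|A_ix-b_i\|^2$ whenever the stacked matrix has full column rank, even if every $A_i$ is rank deficient. The hypothesis cannot simply be dropped. For $f_i=h_i=0$ with exact models, (3) is delayed averaging, which can fail to converge under total asynchrony [6, Section 7.1, Example 1.2].

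### B. Adaptive Step-Sizes

When $\beta_i$ is unknown, the back-tracking scheme of [4] produces numbers $\beta_i^k\ge0$ and step-sizes $\gamma_i^k$ such that, for a fixed $\eta_i\in(0,1)$ and all $k\in\mathcal K_i$,
$$f_i(x_i^{k+1})\le m_i^k(x_i^{k+1})+\frac{\beta_i^k}2\|x_i^{k+1}-x_i^k\|^2,\qquad\gamma_i^k\Big(\beta_i^k+\frac{1-w_{ii}}\alpha\Big)\le\eta_i.\tag{7}$$

**Theorem 2.** *Let Assumptions 1–4 and (7) hold, and suppose that $\gamma_i:=\inf_{k\in\mathcal K_i}\gamma_i^k>0$ for every $i$. Then both parts of Theorem 1 hold, with these $\gamma_i$ in (6).*

*Proof.* Given in Appendix B. ∎

**Remark 3.** This recovers the convergence claims of [4, Theorem 2]. The factor $\rho$ stated there does not involve a lower bound on the step-sizes, but some such dependence is necessary. Take $f_i(x)=x^2/2$, $h_i=0$, tangent models, synchronous updates, and equal nonzero initial values. Then $x_i^k=(1-\gamma)^kx_i^0$, and (7) allows an arbitrarily small constant step-size $\gamma$.

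## V. Conclusion

The deterministic convergence theorem for asynchronous DPBM follows from a maximum principle. A cluster point of the errors with the largest norm is shared by all nodes, and shifting an optimal solution by it gives another optimal solution. If the solution is unique, the shift is zero and the method converges under total asynchrony. Under partial asynchrony, the nodes approach the shifted solution during a common time window and then stay near it. We have not considered the stochastic variant in [4].

## Appendix

### A. Proof of Theorem 1

Since Assumption 5 implies Assumption 6, we assume the latter throughout.

Fix any optimal solution $\mathbf x^\star$ of (2), and let $u_i^k=x_i^k-x_i^\star$. Optimality gives
$$g_i^\star:=-\nabla_ip(\mathbf x^\star)=\frac1\alpha\sum_{j\in\mathcal N_i}w_{ij}(x_j^\star-x_i^\star)\in\partial\phi_i(x_i^\star).$$
Hence the function
$$\Delta_i(u)=\phi_i(x_i^\star+u)-\phi_i(x_i^\star)-\langle g_i^\star,u\rangle$$
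is nonnegative and lower semicontinuous. If $\phi_i$ is $\theta_i$-strongly convex, then $\Delta_i(u)\ge\frac{\theta_i}2\|u\|^2$. Expanding the quadratic $p$ gives
$$\Phi(\mathbf x^\star+\mathbf u)-\Phi(\mathbf x^\star)=\sum_{i\in\mathcal V}\Delta_i(u_i)+p(\mathbf u).\tag{8}$$

For $k>\min\mathcal K_i$, let $t$ be the largest element of $\mathcal K_i$ with $t<k$, and put $\sigma_{ij}(k)=s_{ij}^t$ for $j\in\bar{\mathcal N}_i$. Thus $x_i^k=x_i^{t+1}$ was computed from the inputs $x_j^{\sigma_{ij}(k)}$. We have $\sigma_{ij}(k)<k$, and $\sigma_{ij}(k)\to\infty$ as $k\to\infty$.

**Lemma 1.** *There is $c>0$ such that, for all $i\in\mathcal V$ and $k>\min\mathcal K_i$,*
$$\|u_i^k\|^2+2\gamma_i\Delta_i(u_i^k)+c\sum_{j\in\bar{\mathcal N}_i}\big\|u_i^k-u_j^{\sigma_{ij}(k)}\big\|^2\le\max_{j\in\bar{\mathcal N}_i}\big\|u_j^{\sigma_{ij}(k)}\big\|^2.\tag{9}$$

*Proof.* With $t$ as above, write $u=u_i^k$ and $z_j=u_j^{\sigma_{ij}(k)}$, so that $z_i=u_i^t$. Define
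$$\hat w_{ij}=\gamma_iw_{ij}/\alpha\quad(j\in\mathcal N_i),\qquad\hat w_{ii}=1-\gamma_i(1-w_{ii})/\alpha.$$
These weights sum to one, and (5) says that $\hat w_{ii}>\gamma_i\beta_i$. The optimality condition of (3) provides $g\in\partial(m_i^t+h_i)(x_i^k)$ with
$$\gamma_i(g-g_i^\star)=z_i-u+\sum_{j\in\mathcal N_i}\hat w_{ij}(z_j-z_i)=\sum_{j\in\bar{\mathcal N}_i}\hat w_{ij}(z_j-u).$$
By (4) and the subgradient inequality,
$$\phi_i(x_i^k)-\frac{\beta_i}2\|u-z_i\|^2\le(m_i^t+h_i)(x_i^k)\le\phi_i(x_i^\star)+\langle g,u\rangle.$$
Therefore
$$2\gamma_i\Delta_i(u)-\gamma_i\beta_i\|u-z_i\|^2\le2\gamma_i\langle g-g_i^\star,u\rangle=\sum_{j\in\bar{\mathcal N}_i}\hat w_{ij}\big(\|z_j\|^2-\|u\|^2-\|u-z_j\|^2\big).$$
This implies (9), with $c$ the least of the positive numbers $\hat w_{ii}-\gamma_i\beta_i$ and $\hat w_{ij}$, over $i\in\mathcal V$ and $j\in\mathcal N_i$. ∎

Step 1 below is the maximum principle. Steps 2, 3, and 4 give convergence under total asynchrony, convergence under partial asynchrony, and the rate.

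**Step 1: A largest cluster point passes backward.** By (9) and induction on $k$,
$$\|u_i^k\|^2\le V:=\max_j\|u_j^0\|^2\qquad\text{for all }i,k.\tag{10}$$
So $R=\max_i\limsup_k\|u_i^k\|$ is finite. Choose a node $r$, a vector $v$, and indices $k_\ell\to\infty$ such that
$$u_r^{k_\ell}\to v,\qquad\|v\|=R.$$

Call a sequence of indices $t_\ell\to\infty$ *extremal for node $i$* if $u_i^{t_\ell}\to v$. Only large $\ell$ matter here. We claim that if $(t_\ell)$ is extremal for $i$, then

- **(a)** $\Delta_i(v)=0$;
- **(b)** $(\sigma_{ij}(t_\ell))$ is extremal for $j$, for every $j\in\bar{\mathcal N}_i$;
- **(c)** $(t_\ell-1)$ is extremal for $i$.

Put $k=t_\ell$ in (9). The first term tends to $R^2$, while the right side has upper limit at most $R^2$ because $\sigma_{ij}(t_\ell)\to\infty$. The other terms on the left are nonnegative, so they tend to zero. This gives (b), and it gives (a) by lower semicontinuity. For (c), note that $u_i^{k-1}$ equals $u_i^{\sigma_{ii}(k)}$ if $k-1\in\mathcal K_i$, and equals $u_i^k$ otherwise. Both tend to $v$ along $k=t_\ell$.

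**Step 2: Total asynchrony.** For each node $i$, fix a path from $r$ to $i$ with at most $n-1$ edges. Starting from $(k_\ell)$, apply (b) along this path to obtain a sequence $(k_{i,\ell})$ that is extremal for $i$. By (a), $\Delta_i(v)=0$ for every $i$. Since $p(\mathbf 1\otimes v)=0$, identity (8) shows that
$$\tilde{\mathbf x}=\mathbf x^\star+\mathbf 1\otimes v$$
is optimal.

If the optimal solution is unique, then $R=\|v\|=0$, that is, $\mathbf x^k\to\mathbf x^\star$. By (8), uniqueness holds when every $\phi_i$ is strongly convex. This proves part 2.

**Step 3: Partial asynchrony.** From now on let Assumption 5 hold, and put $\tau=B+D+1$. For $k\ge\tau$, the last update of node $i$ before $k$ occurs no earlier than $k-B-1$. Hence
$$k-\tau\le\sigma_{ij}(k)<k.\tag{11}$$
The sequences from Step 2 therefore satisfy $k_\ell-(n-1)\tau\le k_{i,\ell}\le k_\ell$. So the window of $\tau$ consecutive indices
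$$\mathcal I_\ell=\{k:\ k_\ell-n\tau\le k<k_\ell-(n-1)\tau\}$$
lies in $[k_{i,\ell}-n\tau,\,k_{i,\ell}]$ for every $i$. By (c), each of the finitely many sequences $(k_{i,\ell}-q)$, $0\le q\le n\tau$, is extremal for $i$. Since $u_i^k-v=x_i^k-\tilde x_i$, it follows that
$$\epsilon_\ell:=\max_{i\in\mathcal V}\max_{k\in\mathcal I_\ell}\|x_i^k-\tilde x_i\|\to0.$$

Now apply Lemma 1 with the optimal solution $\tilde{\mathbf x}$ in place of $\mathbf x^\star$. By (11) and induction on $k$, we have $\|x_i^k-\tilde x_i\|\le\epsilon_\ell$ for every $i$ and every $k$ after $\mathcal I_\ell$. Thus $\mathbf x^k\to\tilde{\mathbf x}$.

**Step 4: The linear rate.** Let every $\phi_i$ be $\theta_i$-strongly convex, so that the limit is $\mathbf x^\star$. We prove (6) by induction on $k$. For $k<\tau$, it is (10). For $k\ge\tau$, inequalities (9) and (11) and the induction hypothesis give
$$(1+\gamma_i\theta_i)\|u_i^k\|^2\le\max_{j\in\bar{\mathcal N}_i}\big\|u_j^{\sigma_{ij}(k)}\big\|^2\le\rho^{\lfloor k/\tau\rfloor-1}V.$$
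Since $1/(1+\gamma_i\theta_i)\le\rho$, this proves (6) and completes part 1. ∎

### B. Proof of Theorem 2

The proof of Lemma 1 uses the upper bound in (4) only at the new iterate. By (7), the same computation is valid with $\gamma_i^t,\beta_i^t$ in place of $\gamma_i,\beta_i$. The resulting coefficients satisfy
$$\hat w_{ii}-\gamma_i^t\beta_i^t\ge1-\eta_i,\qquad\hat w_{ij}\ge\gamma_iw_{ij}/\alpha\quad(j\in\mathcal N_i).$$
Also $\gamma_i^t\Delta_i\ge\gamma_i\Delta_i$. Hence (9) holds with a constant $c>0$ independent of $k$. Steps 1–4 use the step-size conditions only through (9), so they apply unchanged. ∎
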